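# Singular Values and the Number of Solutions of Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many isolated solutions the equation $Ax-|x|=b$ can have when the singular values of the $n\times n$ real matrix $A$ are prescribed. If $k$ of them are less than 1, where $1\le k<n$, then $2^n-2^{n-k}+1$ solutions can occur, however large the other singular values are. This number is the exact maximum when the product of the $k+1$ smallest singular values is at least a constant that depends only on $k$. It can be exceeded whenever that product is less than 1. We also show that $2^n$ isolated solutions are possible exactly when the product of all the singular values is less than 1.

**Key words.** absolute value equations, singular values, number of solutions

**AMS Classifications.** 90C33, 15A18, 15A06

## 1. Introduction

Our subject is the absolute value equation (AVE):

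$$Ax-|x|=b, \tag{1}$$

with $A\in R^{n\times n}$ and $b\in R^n$. Mangasarian and Meyer [8] described two extremes. There is exactly one solution if every singular value of $A$ is greater than 1, and there are $2^n$ solutions if $b<0$ and $A$ is sufficiently small. We ask what happens in between, when some singular values are small and the others are large.

Given $0\le\sigma_1\le\dots\le\sigma_n$, let $\nu(\sigma)$ be the largest number of isolated solutions of (1), over all $b$ and all $A$ with these singular values. Set:

$$\pi_0=1,\qquad \pi_j=\sigma_1\cdots\sigma_j,\qquad N_k=2^n-2^{n-k}+1. \tag{2}$$

Diagonal matrices suggest that $k$ singular values below 1 should allow $2^k$ solutions. In fact a single one allows solutions in more than half of the orthants. Our main result, Proposition 6, states that if $1\le k<n$ and $\sigma_k<1$, then $\nu(\sigma)\ge N_k$ and:

$$\pi_{k+1}\ge C_k\ \Longrightarrow\ \nu(\sigma)=N_k,\qquad\qquad \pi_{k+1}<1\ \Longrightarrow\ \nu(\sigma)\ge N_{k+1}, \tag{3}$$

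where $C_k$ does not depend on $n$. We do not close the gap between 1 and $C_k$ in general. We do show that the threshold 1 is correct for $k=n-1$, and that for $k=1$ it is correct up to a factor $1+O(n^{-1/2})$ in the number of solutions.

Earlier work has concentrated on the two extremes. Unique solvability for every $b$ is characterized in [13], and the sufficient condition of [8] for $2^n$ solutions is improved in [3]. Finiteness of the solution set is studied in [4], and the survey [5] records that any positive integer occurs as the number of solutions of some AVE. Counting solutions of the equivalent linear complementarity problem goes back to Murty [10]. We know of no earlier bound strictly between 1 and $2^n$ in terms of singular values.

Our notation is as follows. A prime denotes transposition, and $\|\cdot\|$ is the 2-norm of a vector or matrix. For an index set $J$, $A_J$ is the corresponding principal submatrix and $b_J$ the corresponding subvector. For $d\in\{\pm1\}^n$ we write $D=diag(d)$. Two such vectors are *adjacent* if they differ in exactly one component, and a *face* of $\{\pm1\}^n$ is obtained by fixing some components, possibly none. The *pattern* of $x\in R^n$ has $d_i=1$ where $x_i\ge0$ and $d_i=-1$ elsewhere. A polynomial is *multi-affine* if it is affine in each variable. For nonsingular $A$ we put $B=A^{-1}$ and $s_i=1/\sigma_i$, so that (1) becomes $x=B|x|+Bb$.

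## 2. Isolated Solutions and Principal Submatrices

Call two vectors $x,\tilde x$ *separated* if $x_i\tilde x_i<0$ for some $i$. If two solutions of (1) are not separated, then the segment between them consists of solutions. Hence isolated solutions are pairwise separated. The members of a pairwise separated set $X\subset R^n$ have distinct patterns, and we call $2^n-\#X$ the *deficiency* of $X$.

We shall use the multi-affine polynomial $q(t)=\det(I-A\,diag(t))$. Its constant term is 1, its coefficient of $t_1\cdots t_n$ is $(-1)^n\det A$, and:

$$\det(A-D)=(-1)^n d_1\cdots d_n\,q(d). \tag{4}$$

The arguments of our first lemma are familiar from the study of complementary cones [10].

**Lemma 1.** *Let $x,\tilde x$ be separated solutions of (1) with patterns $d,\tilde d$.*

*(i) The least singular value of $A$ is less than 1.*

*(ii) On a face containing both patterns, the determinant (4) is neither everywhere positive nor everywhere negative.*

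*(iii) If the patterns are adjacent, then $\operatorname{sign}q(d)=\operatorname{sign}q(\tilde d)$, where $\operatorname{sign}0=0$.*

*Proof.* (i) We have $\|A(x-\tilde x)\|=\|\,|x|-|\tilde x|\,\|<\|x-\tilde x\|$.

(ii) Write $|x_i|-|\tilde x_i|=\theta_i(x_i-\tilde x_i)$ with $|\theta_i|\le1$, taking $\theta_i=d_i$ whenever $d_i=\tilde d_i$. Then $\det(A-diag(\theta))=0$. This determinant is multi-affine in $\theta$, so it is a convex combination of the values of (4) on the face.

(iii) Let the patterns differ in component $i$. Separation forces $x_i\tilde x_i<0$. We have $(I-AD)|x|=-b=(I-A\tilde D)|\tilde x|$, and the two matrices differ only in column $i$. Replacing that column by $-b$ and taking determinants gives $|x_i|\,q(d)=|\tilde x_i|\,q(\tilde d)$. $\diamondsuit$

Next we show that deleting a variable together with its equation does not increase the deficiency.

**Lemma 2.** *If (1) has a pairwise separated set of solutions with deficiency $z$, then for each nonempty $J$ the equation $A_Jx-|x|=b_J$ has such a set with deficiency at most $z$.*

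*Proof.* It suffices to treat $J=\{1,\dots,n-1\}$. For at least $2^{n-1}-z$ vectors $d\in\{\pm1\}^{n-1}$, the given set contains solutions $x,\tilde x$ with patterns $(d,1)$ and $(d,-1)$. They are separated, so $x_n>0>\tilde x_n$. Choose $0<\lambda<1$ such that $\xi=\lambda x+(1-\lambda)\tilde x$ has $\xi_n=0$. For $i<n$ we have $|\xi_i|=\lambda|x_i|+(1-\lambda)|\tilde x_i|$, and therefore $\xi_J$ solves the smaller equation.

The vectors $x$ belonging to two different $d$ both have a positive last component, so they are separated in some component $i<n$. Since $\xi_i$ has the sign of $x_i$ whenever $x_i\ne0$, the two vectors $\xi_J$ are also separated. $\diamondsuit$

**Proposition 1. Principal Submatrix Bound** *Let $A_J$ have order $n-k\ge1$. Suppose that its singular values are all at least 1, or that $\det(A_J-D)$ has the same nonzero sign for all $D=diag(\pm1)$. Then (1) has at most $N_k$ isolated solutions.*

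*Proof.* By Lemma 1, the equation $A_Jx-|x|=b_J$ has no two separated solutions. By Lemma 2, the isolated solutions of (1) have deficiency at least $2^{n-k}-1$. $\diamondsuit$

## 3. Existence of AVEs with Many Solutions

We begin with the largest possible count.

**Proposition 2. Existence of $2^n$ Solutions** *We have $\nu(\sigma)=2^n$ if and only if $\pi_n<1$.*

*Proof.* Suppose that (1) has $2^n$ isolated solutions. By Lemma 1(iii), $q$ has constant sign on $\{\pm1\}^n$. Its mean there is $q(0)=1$, so that sign is positive. Hence:

$$\pi_n=|\det A|=\Big|2^{-n}\sum_d d_1\cdots d_n\,q(d)\Big|<2^{-n}\sum_d q(d)=1.$$

Conversely, let $g=\pi_n^{1/n}<1$. There is a real lower triangular matrix $A$ with singular values $\sigma$ and all diagonal elements equal to $g$. For $\sigma_1>0$ this is the geometric mean decomposition [7]. For $\sigma_1=0$, place $\sigma_2,\dots,\sigma_n$ on the subdiagonal. Equation $i$ of (1) now reads:

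$$|x_i|-gx_i=-b_i+\sum_{j<i}A_{ij}x_j.$$

Choose $b_1,b_2,\dots$ in turn so that the right side is positive at every solution of the preceding equations. Each equation then doubles the number of solutions. $\diamondsuit$

For general $k$ we need a matrix with both prescribed singular values and prescribed signs. We use the $2\times2$ step of the geometric mean decomposition and keep track of the signs.

**Lemma 3.** *Let $1\le k<n$, $0<\pi_k<1$, and $\sigma_j<1$ for all $j<k$. There is a matrix $W$, with rows numbered $1,\dots,k+1$ and columns numbered $0,\dots,k$, that has singular values $s_1,\dots,s_{k+1}$ and satisfies:*

$$W_{ij}<0\ \ (j<i),\qquad W_{ii}=1\ \ (1\le i\le k),\qquad W_{ij}=0\ \ (j>i). \tag{5}$$

*Proof.* For $m=1,\dots,k$ we construct a matrix of order $m+1$ with singular values $s_{k+1-m},\dots,s_{k+1}$. It will have the form (5), with $m$ in place of $k$, except that $W_{mm}=\pi_{k-m}$. The case $m=k$ is the assertion.

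For $m=1$, put $\gamma=\sqrt{1-\pi_k^2}$ and take:

$$\begin{bmatrix}s_k&0\\0&s_{k+1}\end{bmatrix}\begin{bmatrix}-\gamma&\pi_k\\-\pi_k&-\gamma\end{bmatrix}.$$

Now let $m<k$, $\rho=\pi_{k-m}$ and $s=s_{k-m}$, so that $\rho<1<s$. Define:

$$G=\begin{bmatrix}1&0\\-h&\rho s\end{bmatrix},\qquad h=\sqrt{(s^2-1)(1-\rho^2)}>0.$$

The determinant and Frobenius norm of $G$ show that $G=U\,diag(\rho,s)V'$ with $U,V$ orthogonal. The matrix $(GG')^{-1}$ has positive elements. By Perron's theorem, the first column $u$ of $U$ may be taken positive. The first column $v=\rho G^{-1}u$ of $V$ is then positive as well.

Write the matrix of stage $m$ as on the left below, with $w,z,f>0$, and replace it by the one on the right:

$$\begin{bmatrix}H&0\\-w'&\rho\\-z'&-f\end{bmatrix}\ \longrightarrow\ \begin{bmatrix}H&0\\-uw'&G\\-z'&-fv'\end{bmatrix}.$$

The new matrix has the required form, because $\rho s=\pi_{k-m-1}$. It equals:

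$$diag(I,U,1)\begin{bmatrix}H&0&0\\-w'&\rho&0\\0&0&s\\-z'&-f&0\end{bmatrix}diag(I,V').$$

Its singular values are therefore the previous ones together with $s$. $\diamondsuit$

**Proposition 3. Existence of $N_k$ Solutions** *Let $1\le k\le n$, $\pi_k<1$, and $\sigma_j<1$ for all $j<k$. Then $\nu(\sigma)\ge N_k$.*

*Proof.* Proposition 2 covers the cases $k=n$ and $\sigma_1=0$. Otherwise take $W$ from Lemma 3 and put $w_{ij}=-W_{ij}>0$ for $j<i$. Write $y=|x|$ and $y_0=y_n$, and consider:

$$\begin{aligned}
x_i&=y_i-\sum_{j=0}^{i-1}w_{ij}y_j+c_i, &&1\le i\le k,\\
x_{k+1}&=\sum_{j=0}^{k}w_{k+1,j}y_j-c_{k+1},\\
x_i&=-s_iy_{i-1}+c_i, &&k+2\le i\le n.
\end{aligned} \tag{6}$$

Up to a column permutation and row signs, the matrix multiplying $y$ is $diag(W,s_{k+2},\dots,s_n)$. Thus (6) is equivalent to an AVE with singular values $\sigma$.

Substituting $x=Dy$ turns (6) into a linear system in $y$. We shall choose $c$ so that this system has a unique solution, which is positive, in each of two cases:

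- (a) $d_i=1$ for some $i\le k$;
- (b) $d_i=-1$ for all $i\le n$.

There are $N_k$ such patterns. Each gives an interior point of an orthant that is the only solution in that orthant, and is hence isolated.

The first $k$ equations become:

$$\sum_{j=0}^{i-1}w_{ij}y_j=c_i+(1-d_i)y_i. \tag{7}$$

We choose $c_1,\dots,c_k$ in turn so that the following holds for each $m\le k$ and all $d_1,\dots,d_m$. The solutions $(y_0,\dots,y_m)$ of the first $m$ equations form a line $a+tv$, with $0\ne v\ge0$ and $a+tv>0$ for large $t$. Moreover, $v_0=0$ if one of $d_1,\dots,d_m$ equals 1, and $v_0>0$ otherwise.

For $m=0$ take $y_0=t$. Given the line for $m-1$, the left side of equation $m$ in (7) is affine in $t$ with positive slope. If $d_m=-1$, the equation defines $y_m$ as an affine function with positive slope. If $d_m=1$, it fixes $t$ and leaves $y_m$ free as the new parameter. Taking $c_m$ large makes the fixed values $y_0,\dots,y_{m-1}$ positive for all of the finitely many patterns. This completes the induction.

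The remaining equations are:

$$s_iy_{i-1}=c_i-d_iy_i\quad(k+2\le i\le n),\qquad \sum_{j=0}^kw_{k+1,j}y_j-d_{k+1}y_{k+1}=c_{k+1}. \tag{8}$$

In case (a), $y_n=y_0$ is a positive constant along the line. Choosing $c_n,\dots,c_{k+2}$ large in turn makes $y_{n-1},\dots,y_{k+1}$ positive constants for all these patterns. In case (b), $y_n,\dots,y_{k+1}$ are affine in $t$ with positive slopes.

In both cases the left side of the last equation in (8) has positive slope, so that equation determines $t$ uniquely. Taking $c_{k+1}$ large makes $t$ large enough that $y>0$ for every pattern in question. $\diamondsuit$

*Remark 1.* These solutions persist under small changes of $b$. For almost every $b$ the solution set of (1) is finite, since $b$ then avoids the range of each singular $A-D$. Thus Proposition 3 also holds among AVEs with finitely many solutions. The last equations of (6) fold a line repeatedly, in the spirit of Murty's exponential examples for parametric programming [11].

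*Example 1.* For every $m\ge1$, the AVE:

$$\begin{bmatrix}1/2&m\\-1/2&m\end{bmatrix}x-|x|=-\begin{bmatrix}5m+3\\5m+4\end{bmatrix}$$

has singular values $1/\sqrt2$ and $m\sqrt2$. It has the $N_1=3$ solutions $(12m+6,\,1)'$, $(8m+6,\,-1)'$ and $(-2,\,-5)'$.

## 4. Nonexistence of AVEs with More Solutions

We now show that the construction above is optimal when $\pi_{k+1}$ is large. The idea is to approximate $\det(I-BD)$, up to a positive factor, by a polynomial of degree $k$. Differentiating the determinant corresponds to deleting a variable as in Lemma 2.

For a multi-affine polynomial $g$, let $\|g\|$ be its root mean square over sign vectors, which is also the 2-norm of its coefficients. Let $\partial_Tg$ be its mixed derivative in the variables indexed by $T$. This is the average of $g(d)\prod_{i\in T}d_i$ over the signs $d_i$, $i\in T$.

We need two published results. In both, $g$ is multi-affine of degree at most $k$, $d$ is a uniformly random sign vector, $Z$ is a standard Gaussian vector, and $C$ is an absolute constant.

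- If $\|g\|=1$, then $\Pr(|g(Z)|\le\alpha)\le Ck\alpha^{1/k}$ for all $\alpha>0$ [1, Theorem 8].
- If $g(d)$ has variance 1 and $\|\partial_ig\|^2\le\eta\le1$ for all $i$, then the distribution functions of $g(d)$ and $g(Z)$ differ by at most $Ck\eta^{1/(8k)}$ [9, Theorem 2.1].

By a *square* we mean a face on which exactly the first two variables are free.

**Lemma 4.** *For each $k\ge1$ there is $\tau=\tau_k\in(0,1/100]$ with the following property. Let $g$ be multi-affine in at least two variables, of degree at most $k$, with $\|g\|=1$ and $\|\partial_ig\|\le\tau$ for all $i$. Then on at least two thirds of the squares, either $g>\tau$ at all four points or $g<-\tau$ at all four points.*

*Proof.* We first arrange that $\Pr(|g(d)|\le40\tau)\le1/6$. If the variance of $g(d)$ is at most $1/100$, then its mean exceeds $0.99$ in absolute value and Chebyshev's inequality suffices. Otherwise, the two results above bound this probability by:

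$$Ck(41\tau)^{1/k}+2Ck(100\tau^2)^{1/(8k)}.$$

This is at most $1/6$ for small $\tau$.

Write $g=g_0+d_1g_1+d_2g_2+d_1d_2g_3$, where the $g_j$ depend only on the other variables. Each of $g_1,g_2,g_3$ has norm at most $\tau$. By Markov's inequality, $|g_1|+|g_2|+|g_3|\le18\tau$ with probability at least $5/6$. Hence, with probability at least $2/3$, we have $|g(d)|>40\tau$ while $g$ varies by at most $36\tau$ on the square containing $d$. $\diamondsuit$

**Proposition 4. Dimension-Free Bound** *Let $1\le k<n$ and $C_k=3k\,6^k\tau_k^{-k}$. If $\sigma_k\le1$ and $\pi_{k+1}\ge C_k$, then $\nu(\sigma)\le N_k$.*

*Proof.* Let $A$ have singular values $\sigma$, and write $\tau=\tau_k$. The singular value decomposition gives $B=USV'+E$, where $S=diag(s_1,\dots,s_k)$, the matrices $U,V$ have $k$ orthonormal columns, and:

$$\epsilon:=\|E\|=\pi_k/\pi_{k+1}\le1/2.$$

Define:

$$p(t)=\det(I-B\,diag(t)),\qquad p_0(t)=\det(I-USV'diag(t)).$$

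The polynomial $p_0$ is multi-affine, has degree at most $k$, and has constant term 1. In particular $\|p_0\|\ge1$.

We first compare $p$ with $p_0$. By the identity $\det(I-XY)=\det(I-YX)$:

$$\begin{aligned}
f(d):=\frac{p(d)}{\det(I-ED)}&=\pi_k^{-1}\det\big(S^{-1}-V'D(I-ED)^{-1}U\big),\\
p_0(d)&=\pi_k^{-1}\det\big(S^{-1}-V'DU\big).
\end{aligned} \tag{9}$$

Since $\sigma_k\le1$, the two $k\times k$ matrices in (9) have norm at most 3, and their difference has norm at most $2\epsilon$. Replacing columns one at a time and applying Hadamard's inequality gives:

$$|f(d)|\le3^k/\pi_k,\qquad |f(d)-p_0(d)|\le k3^k/\pi_{k+1}.$$

Let $T$ have at most $k$ elements, let $J$ be its complement, and let $D^0$ be $D$ with the elements indexed by $T$ set to zero. The matrix $(I-ED^0)^{-1}E(D-D^0)$ has rank at most $k$ and norm at most $2\epsilon$. Therefore:

$$\left|\frac{\det(I-ED)}{\det(I-ED^0)}-1\right|\le(1+2\epsilon)^k-1\le k2^k\epsilon.$$

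Together these estimates show that $p(d)/\det(I-ED^0)$ differs from $p_0(d)$ by at most $2k6^k/\pi_{k+1}<\tau^k$. The denominator is positive and does not depend on the signs indexed by $T$. Taking the signed average over those signs yields:

$$\left|\frac{\partial_Tp(d)}{\det(I-ED^0)}-\partial_Tp_0(d)\right|<\tau^k. \tag{10}$$

Also, since $p(t)=\det B\,\det(A-diag(t))$:

$$\partial_Tp(d)=(-1)^{\#T}\det B\,\det(A_J-D_J). \tag{11}$$

We now select $T$. Start with $T=\emptyset$ and write $g=\partial_Tp_0$. As long as $\#T<k$ and some $i\notin T$ satisfies $\|\partial_ig\|>\tau\|g\|$, add $i$ to $T$. On termination $\|g\|\ge\tau^{\#T}$.

If $\#T=k$, then $g$ is a constant with $|g|\ge\tau^k$. By (10) and (11), $\det(A_J-D_J)$ has a constant nonzero sign, and Proposition 1 applies.

If $\#T<k$, then $J$ has $r\ge n-k+1\ge2$ elements, and Lemma 4 applies to $g/\|g\|$. Since $\tau\|g\|\ge\tau^k$, relations (10) and (11) show that $\det(A_J-D_J)$ has a constant nonzero sign on each of at least two thirds of the $2^{r-2}$ squares. By Lemma 1(ii), a pairwise separated set of solutions of $A_Jx-|x|=b_J$ has at most one pattern in each such square. Its deficiency is thus at least:

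$$3\cdot\tfrac23\cdot2^{r-2}=2^{r-1}\ge2^{n-k}.$$

By Lemma 2, equation (1) has at most $2^n-2^{n-k}<N_k$ isolated solutions. $\diamondsuit$

The constant $C_k$ grows quickly with $k$, so we also give an explicit bound that depends on $n$. It rests on an induction of the kind used for Sauer's lemma [12].

**Lemma 5.** *Let $g$ be multi-affine on $R^n$ and let $0\le r\le n$. Suppose that $F\subseteq\{\pm1\}^n$ omits fewer than $2^r$ points and that $\operatorname{sign}g$ agrees at adjacent points of $F$. Then the coefficient of $t_1\cdots t_n$ in $g$ has absolute value at most $\binom nr\mu$. Here $\mu$ is the maximum of $|g(t)|$ over all $t\in\{0,\pm1\}^n$ with at most $r$ nonzero components.*

*Proof.* The coefficient is bounded by the mean of $|g|$ on $\{\pm1\}^n$. This settles the case $r=n$. It also settles $r=0$, since $g$ then has constant sign and the mean equals $|g(0)|$.

For $0<r<n$ we use induction on $n$. For some $\eta=\pm1$, the set $F$ omits fewer than $2^{r-1}$ points of the face $t_n=\eta$. Thus $g(\cdot,\eta)$ satisfies the hypothesis with $r-1$. The polynomial $g(\cdot,0)$ is the average of $g(\cdot,1)$ and $g(\cdot,-1)$. It satisfies the hypothesis with $r$ and the set of $d$ for which both $(d,1)$ and $(d,-1)$ lie in $F$.

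Up to sign, the required coefficient is the difference of the coefficients of $t_1\cdots t_{n-1}$ in these two polynomials. It is therefore bounded by $\binom{n-1}{r-1}\mu+\binom{n-1}{r}\mu=\binom nr\mu$. $\diamondsuit$

**Proposition 5. Explicit Bound** *Let $1\le k<n$. If $\pi_{k+1}\ge\big(4n/(k+1)\big)^{k+1}$, then $\nu(\sigma)\le N_k$.*

*Proof.* Suppose that (1) has more than $N_k$ isolated solutions, and put $r=n-k$. By Proposition 1, every $A_J$ of order $r$ has a singular value below 1. Its $r-1$ largest singular values are bounded by the $r-1$ largest of $A$.

Weyl's inequality [6, Section 3.3] bounds $|\det(I-X)|$ by the product of $1+s$ over the singular values $s$ of $X$. Hence, for $t\in\{0,\pm1\}^n$ supported in $J$:

$$|q(t)|=|\det(I-A_J\,diag(t_J))|\le2\prod_{i=k+2}^n(1+\sigma_i).$$

By Lemma 1(iii), Lemma 5 applies to $q$ and the patterns of the isolated solutions. Dividing its conclusion by $\sigma_{k+2}\cdots\sigma_n$ gives:

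$$\pi_{k+1}\le2\binom nk\prod_{i=k+2}^n(1+1/\sigma_i). \tag{12}$$

Put $m=k+1$. The hypothesis implies $\sigma_i\ge4n/m$ for $i\ge m$, so the product in (12) is at most $\exp(m/4)$. Also $2\binom nk\le2n^m/m!\le(n/m)^m\exp(m)$. Since $\exp(5/4)<4$, inequality (12) contradicts the hypothesis. $\diamondsuit$

The lower and upper bounds together give our main result.

**Proposition 6. Maximum Number of Solutions** *Let $1\le k<n$ and $\sigma_k<1$. Then $\nu(\sigma)\ge N_k$. Moreover:*

*(i) If $\pi_{k+1}\ge\min\{C_k,\ (4n/(k+1))^{k+1}\}$, then $\nu(\sigma)=2^n-2^{n-k}+1$.*

*(ii) If $\pi_{k+1}<1$, then $\nu(\sigma)\ge2^n-2^{n-k-1}+1$.*

*(iii) If $k=n-1$, then $\nu(\sigma)=N_k$ if and only if $\pi_{k+1}\ge1$.*

*Proof.* Proposition 3, applied with $k$ and with $k+1$, gives the first assertion and (ii). Propositions 4 and 5 then give (i). Since $N_{n-1}=2^n-1$, Proposition 2 gives (iii). $\diamondsuit$

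For $k=1$, part (ii) says that more than three quarters of the orthants can be occupied when $\sigma_1\sigma_2<1$. Our last result shows that for large $n$ this fraction drops to about one half exactly at $\sigma_1\sigma_2=1$.

**Proposition 7. One Singular Value Below 1** *Let $n\ge2$ and $\sigma_1<1\le\sigma_1\sigma_2$. Then:*

$$2^{n-1}+1\le\nu(\sigma)\le2^{n-1}+1+\binom{n-1}{\lfloor(n-1)/2\rfloor}. \tag{13}$$

*Proof.* Only the upper bound remains to be proved. Write $B=s_1uv'+E$ with unit vectors $u,v$, where $Ev=0$, $E'u=0$ and $\|E\|=s_2<1$. Let $p(d)=\det(I-BD)$.

We first show that:

$$p(d)<0\ \Longrightarrow\ v'Du>0. \tag{14}$$

If $p(d)<0$, then $BDx=\lambda x$ for some $\lambda>1$ and some unit vector $x$. Put $y=Dx$, $\alpha=v'y$ and $\beta=\sqrt{1-\alpha^2}$. Then $\lambda x=s_1\alpha u+Ey$ is an orthogonal decomposition, and $\|Ey\|\le s_2\beta$. Hence:

$$(s_1-s_2)(s_1\alpha^2-s_2\beta^2)=s_1^2\alpha^2+s_2^2\beta^2-s_1s_2\ge\lambda^2-1>0.$$

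The component of $Du$ along $y$ is $u'x=s_1\alpha/\lambda$, and its part orthogonal to $y$ has norm $\|Ey\|/\lambda$. Consequently $v'Du\ge(s_1\alpha^2-s_2\beta^2)/\lambda>0$, which proves (14).

Now let (1) have $N\ge1$ isolated solutions. For $t\in R$, let $x(t)$ be the unique fixed point of the contraction $x\mapsto tu+E|x|+Bb$. It is continuous in $t$ and satisfies $u'x(t)=t+u'Bb$. The values of $t$ with a given pattern $d$ form an interval, on which $x(t)=(I-ED)^{-1}(tu+Bb)$.

The solutions of (1) correspond to the zeros of $\phi(t)=t-s_1v'|x(t)|$. On the interval belonging to $d$, this function is affine with slope $p(d)/\det(I-ED)$, and the denominator is positive.

For small $\delta>0$, the function $\phi$ takes one of the values $\pm\delta$ on each side of each isolated zero, close to that zero. Hence there is a $\delta\ne0$ such that $\phi(t)=\delta$ has at least $N$ roots and $\delta$ is not the value of $\phi$ at an endpoint of any of the intervals. These roots are finite in number, and their slopes are nonzero and alternate in sign. At least $(N-1)/2$ of them have $p(d)<0$.

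The roots give all solutions of the AVE with right-hand side $b+\delta Au$, so those solutions are pairwise separated. By Lemma 1(iii) and (4), no two of their patterns with $p(d)<0$ are adjacent. Put $w_i=u_iv_i$ and renumber so that $|w_n|$ is smallest. Each of these patterns is determined by its first $n-1$ components, and by (14) it satisfies:

$$\sum_{i<n}w_id_i>-|w_n|.$$

By symmetry, at most $2^{n-2}+M/2$ choices of $d_1,\dots,d_{n-1}$ satisfy this inequality, where $M$ counts those with $|\sum_{i<n}w_id_i|<|w_n|$. Thus $N\le2^{n-1}+M+1$.

If $w_n=0$, then $M=0$. Otherwise we use the theorem of Erdős [2]: among the signed sums of $m$ numbers of absolute value at least $a>0$, at most $\binom m{\lfloor m/2\rfloor}$ lie in an open interval of length $2a$. This gives (13). $\diamondsuit$

## 5. Conclusion and Outlook

When $k<n$ singular values of $A$ are below 1 and the product of the $k+1$ smallest is at least $C_k$, the largest number of isolated solutions of the AVE is exactly $2^n-2^{n-k}+1$. In particular, the uniqueness theorem of [8] fails abruptly: as soon as one singular value drops below 1, there can be $2^{n-1}+1$ solutions.

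Two questions remain open. The first is whether $C_k$ can be replaced by 1 for every $k$, as Propositions 6(iii) and 7 suggest. The second is to find $\nu(\sigma)$ when several singular values above 1 are needed to bring the products $\pi_j$ up to 1. Propositions 3 and 5 give bounds in that range, but they need not coincide.
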